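# Speculation with Bounded Width and Lookahead Cannot Speed Up Every Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding saves time when a cheap drafter anticipates an expensive target. We prove, without complexity assumptions, that a useful drafter need not exist. We measure time in sequential attention passes. A decoder of width $w$ has $w$ bits of working memory, appends $w$ bits per token to a cache, and reads that cache in left-to-right passes. Its parameters and local computation are unlimited.

For every depth $k$, lookahead $L$, accuracy $\varepsilon$, and sufficiently large $w$, we construct a $k$-layer softmax Transformer with a truncated readout and hidden dimension $O(k^2(L/\varepsilon)^3\log w)$. Every exact decoder of width $w$ and lookahead $L$ needs $(1-\varepsilon)kT$ expected passes to generate $T\ge T_0$ tokens from it, while ordinary decoding needs $kT$. The vocabulary size and $T_0$ are polynomial in $w$, with exponents depending on $k,L,\varepsilon$. The target has public weights and no prompt.

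For the same target and horizons, drafters of width $w$ and depth $d<kL$ need $(1\pm\varepsilon)T/(\lfloor d/k\rfloor+1)$ verification rounds at best. This holds with up to $w$ drafts per round, any exact verifier, and a cache computed for free by any causal encoder. Over the binary alphabet, for each fixed $d$ and large $w$, we give a two-layer target on which the best long-run number of tokens per round is $\Theta(\log w)$ whenever $\log w\le L\le w$. Blind enumeration already attains this order.

## 1 Introduction

Does every Transformer have a useful drafter? Speculative decoding [Leviathan et al., 2023, Chen et al., 2023] checks several proposed tokens in one target call, and its theory mostly takes the proposals as given. Dai [2026] asks how the target itself affects the number of verification rounds. That paper exhibits two small Transformers whose round counts differ by a factor $\Theta(L)$ under a family of three proposals. The hard target there emits an alternating string, and it becomes easy once two more proposals are allowed. Richer draft families are left open. We construct targets that stay hard for all drafters within a resource budget, even a budget exponentially larger than the target's hidden dimension.

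**Two resources.** A drafter can always run the target, so a lower bound has to charge for drafting. The *depth* of a computation is the number of sequential passes it makes over the cached context, and one attention layer is one pass. The *width* $w$ bounds the bits cached per token and the bits carried through a pass. Heads, draft positions, and models that run concurrently share a pass. Ordinary decoding of a $k$-layer target takes $k$ passes per token. Verifying $L$ draft tokens also takes $k$ passes, which is the source of speculative speedups.

**No speedup.** Given $k,L,\varepsilon$ and a large enough $w$, we construct a $k$-layer target of hidden dimension $O(k^2(L/\varepsilon)^3\log w)$ and vocabulary size $w^{O(k^2(L/\varepsilon)^3)}$. For all $T\ge T_0=w^{O((kL/\varepsilon)^2)}$ it satisfies

$$
(1-\varepsilon)\,kT\;\le\;\inf_{\Phi}\ \mathbb E_\Phi[\text{passes used to emit }T\text{ tokens}]\;\le\;kT. \tag{1}
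$$

The infimum is over all exact decoders of width $w$ and lookahead $L$ (Theorem 4). The decoder need not alternate between drafting and verification. It may stack drafters, draft trees, reuse target layers, or overlap its stages.

**Depth determines acceptance.** Let $\sigma_L$ and $\Omega_L$ be the per-token rate and the path-level overlap of Dai [2026]. On the same target, after a warm-up, every drafter of width $w$ and depth $d<kL$ satisfies

$$
\mathbb E\,\sigma_L\;\le\;\mathbb E\,\Omega_L\;\le\;\lfloor d/k\rfloor+1/w. \tag{2}
$$

Running the target as its own drafter gives $\sigma_L\ge\lfloor d/k\rfloor$ (Theorem 2). The bound allows the drafter to read all of the target's hidden states at earlier positions, or any other causal features of that size. In particular, a drafter that is one layer shallower than the target has almost no tokens accepted. Theorem 3 turns (2) into matching bounds on verification rounds.

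**What about small vocabularies?** Over $\{0,1\}$, a tree with $w$ leaves covers every continuation of length $\log w$, so some saving is always available. For each fixed drafter depth and each large $w$, we give a two-layer binary target on which this saving is optimal up to a constant factor, for lookahead at most $w$ and long outputs (Theorem 5).

**Why this matters.** A low acceptance rate can usually be blamed on the drafter's training, its architecture, or the verification rule. For our targets, changing these does not help within the stated budget. Nothing is concealed from the drafter either: the weights are explicit, and the context is the target's own output. Any general speedup guarantee must therefore use more about the target than its being a small Transformer.

**Comparison with depth lower bounds.** Our construction builds on the function-composition lower bound of Chen et al. [2024]. Section 8 describes what we take from that work and what decoding requires in addition.

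**Outline.** Section 2 defines the models. Section 3 constructs the target, and Section 4 proves the pass lower bound behind all our results. Sections 5, 6, and 7 treat verification rounds, total passes, and the binary alphabet. Section 8 discusses related work and limitations. The appendix contains complete proofs.

## 2 Preliminaries

**Notation.** Logarithms have base 2, and $[m]=\{0,\dots,m-1\}$. A target generates a text $Y_1,Y_2,\dots$ over an alphabet $\Sigma$, with law $P$. We write $P_{\le m}(\cdot\mid u)$ for the law of the $m$ tokens following a prefix $u$.

**Overlap.** The overlap of two laws is $\mathrm{ov}(P,Q)=\sum_z\min\{P(z),Q(z)\}=1-\mathrm{TV}(P,Q)$. Applying the same map to both laws cannot decrease it. For a proposal $Q$ on $\Sigma^L$, the path-level overlap is $\Omega_L=\sum_{m=1}^L\mathrm{ov}(P_{\le m},Q_{\le m})$. The per-token rate $\sigma_L$ is the expected accepted length under TokenVerify, the rule of Leviathan et al. [2023]. Always $\sigma_L\le\Omega_L$ [Dai, 2026, Prop. 1].

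**Transformers.** Our targets use causal multi-head softmax attention, ReLU feed-forward blocks, and residual connections. Tokens are bit strings and are embedded as their bits. Position $i$ has positional encoding $(1,i,i^2)$, to which Section 7 adds a block index and a phase. The readout is linear and *truncated*: the next token is uniform over the tokens of maximal logit.

**Caches and passes.** A *cache* is a list of $w$-bit cells. A *pass of width $W$* scans the cells from first to last while carrying a $W$-bit state. At each cell it updates the state by an arbitrary function of the state, the cell, and the index. Its result is the final state.

A *$d$-pass procedure* receives a register $S\in\{0,1\}^w$, makes at most $d$ passes, and produces an output. The choice of each pass and the output may depend arbitrarily on $S$, on private coins, and on earlier results. Its width is that of its passes.

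A finite-precision attention layer is a pass whose state holds the running numerator and denominator of each head for each query. Feed-forward blocks and attention among uncommitted draft tokens cost nothing.

**Definition 1 (Drafter).** A drafter of depth $d$ and width $w$ has two parts.

1. Arbitrary encoder maps $c_i=\mathrm{Enc}_i(u_{1:i})\in\{0,1\}^w$.
2. For each $t$, a $d$-pass procedure of width $w$ that receives the cache $c_{1:t-1}$ and the last token $u_t$, and outputs a draft in $\Sigma^L$.

We write $Q(\cdot\mid u_{1:t})$ for the law of the draft.

The encoder is free and may have any depth. It can store the target's hidden states, as in Medusa and EAGLE [Cai et al., 2024, Li et al., 2024], along with the drafter's own keys, values, and recurrent states. The last token has no cell because it has just been sampled and no model has processed it.

**Round-based decoders.** Fix drafters $Q_1,\dots,Q_B$. In each round the decoder receives $B$ drafts. Given that a round starts at $u$, the $i$-th draft has law $Q_i(\cdot\mid u)$. The drafts may be correlated, as the paths of a tree are. The decoder appends a prefix of one draft followed by at most one arbitrary token, and emits at least one token in total.

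Its decisions are otherwise unrestricted. It may know all of $P$ and remember earlier rounds. It is *exact* if its first $T$ tokens have law $P$, and $N$ denotes the number of rounds it uses. This class contains the decoders in the definition of speculative decoding complexity [Dai, 2026, Def. 1] for the family $\{Q_1,\dots,Q_B\}$, including adaptively chosen mixtures.

**General decoders.** To measure total time, we drop the division into rounds and charge for every pass.

**Definition 2 (Decoder of width $w$).** The decoder has a $w$-bit state and an initially empty cache. Each step is an arbitrary function of the state, the number of tokens emitted so far, and a fresh random seed. A step is one of the following.

- A *pass* of width $w$ over the cache, whose result becomes the new state.
- An *emission*, which outputs a token, appends one cell, and sets a new state.

The decoder emits $T$ tokens almost surely, and $R$ is its total number of passes.

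**Definition 3 (Exact with lookahead $L$).** Let $\mathcal F_t$ be generated by the seeds used up to and including the emission of $Y_t$, and let it be trivial for $t\le0$. The decoder is *exact with lookahead $L$* if, for every $s\le T$,

$$
\Pr(Y_s=\cdot\mid \mathcal F_{s-L-1},\,Y_{<s})=P_{\le1}(\cdot\mid Y_{<s}). \tag{3}
$$

Condition (3) implies that the output has law $P$. It also says that the randomness of a token is still unspent when the token $L+1$ places earlier is emitted.

Token, block, and tree verification with drafts of length $L$ satisfy (3), because after each round the continuation has the target law given everything done so far. So does any pipelined or Jacobi-style scheme in which $Y_s$ is a target sample determined by $Y_{<s}$ and by noise first drawn after $Y_{s-L-1}$ is emitted.

## 3 A Target That Looks Back: $k$ Lookups per Token

Fix integers $k,H\ge1$ and put $K=kH$. Let $w\ge2$ be a power of two with

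$$
w\ge100K^3\log w. \tag{4}
$$

Rounding $w$ up only enlarges the classes of decoders. Set

$$
b=w^{10},\qquad r=b^K,\qquad Z_j=b\,(rb)^{j-1},\qquad n=2Z_K=2w^{10K^2},\qquad \delta=4K/w^2 .
$$

Each token $Y_t$ will carry a fresh uniform *value* $v_t\in[r]$ and a fresh uniform *key* $x^{(t)}\in[b]^K$. There are exactly $r$ keys. We put $v_t=0$ for $t\le0$.

**Definition 4 (Lookup chain).** The chain with base position $t$ and key $x=(x_1,\dots,x_K)$ is given by

$$
o_1=b+x_1,\qquad y_j=v_{t-o_j},\qquad o_{j+1}=(o_j\,r+y_j)\,b+x_{j+1}. \tag{5}
$$

We write $y_j(t,x)$ for its $j$-th value, $1\le j\le K$.

The offset $o_j$ lies in $I_j=\{Z_j,\dots,2Z_j-1\}$, and the update in (5) is a bijection from $I_j\times[r]\times[b]$ to $I_{j+1}$. Each lookup therefore reaches much further back than the one before.

**Definition 5 (The target $M_{k,H,w}$).** A token consists of a value and $H+1$ *lanes*. Lane $h\in\{0,\dots,H\}$ holds a key and $kh$ values. Generation starts from the all-zero token $Y_0$, and $Y_{t+1}$ is formed as follows.

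- Its value $v_{t+1}$ and its lane 0, the key $x^{(t+1)}$, are independent and uniform.
- For $1\le h\le H$, its lane $h$ is lane $h-1$ of $Y_t$, extended by the next $k$ steps of (5) with base position $t-h+1$.

Thus every token starts a chain and advances $H$ older chains by $k$ lookups each. By induction on $h$,

$$
\text{lane }h\text{ of }Y_{t+h}\;=\;\big(x^{(t)},\,y_1(t,x^{(t)}),\dots,y_{kh}(t,x^{(t)})\big). \tag{6}
$$

The number of bits in a token is

$$
D=\big(H+2+K(H+1)/2\big)\log r\;\le\;40HK^2\log w\;\le\;0.4\,w .
$$

**Proposition 1 (Realizability).** *The target $M_{k,H,w}$ is realized exactly by a Transformer with $k$ layers, $H$ heads per layer, hidden dimension $O(D)$, and description length $\mathrm{poly}(K,\log w)$. For horizons $T\ge n$, precision $O(\log T)$ suffices. Ordinary decoding is exact with lookahead $0$, has width $w$, and uses $kT$ passes.*

*Proof sketch.* Each offset is an affine function of bits already computed. A head with quadratic scores fetches the value at that offset, and a ReLU block rounds it to exact bits. Head $h$ serves lane $h$. Full proof in Appendix A. □

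## 4 One Pass, One Lookup: Causal Caches Do Not Help

A cell may contain any precomputed information about earlier text, including finished chains. We show that this does not save even one pass.

**Definition 6 (Causal cache).** Let $Y_{1:t}\sim P$, and let $c=c_{1:t'}$, $t'\le t$, be a random cache on the same probability space. The cache is *causal* if each $v_s$, $1\le s\le t$, is uniform given $Y_{<s}$ and the cells $c_i$ with $i\le s-b$.

Let $\Gamma_{t,J}$ be the law of $(x,y_J(t,x))$ for a uniform key $x$. It is determined by $v_{\le t-b}$. For a procedure that outputs a key–value pair or a failure symbol $\bot$, let $\Lambda_{S,c}$ be its output law on register $S$ and cache $c$.

**Theorem 1 (Chains Cannot Be Sampled Early).** *Let $t\ge n$ and $1\le J\le K$. Let $c$ be a causal cache, and let $S$ be any $w$-bit random variable on the same probability space. Every procedure of width $w$ with fewer than $J$ passes satisfies*

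$$
\mathbb E\ \mathrm{ov}(\Lambda_{S,c},\Gamma_{t,J})\le\delta .
$$

The procedure may choose its key after reading the cache. We need this freedom because a decoder makes its own random choices. The theorem follows by running $r$ copies of the procedure side by side and applying the next lemma.

**Lemma 1 (Listing).** *In the setting of Theorem 1, consider a deterministic procedure of width $rw$ that makes $J-1$ passes and outputs a list of at most $r$ pairs. The expected fraction of keys $x$ for which $(x,y_J(t,x))$ is listed is at most $2J/w^2$.*

*Proof sketch.* Cut the text into segments, one per lookup. A pass reads segment $j+1$ before segment $j$. We eliminate segment $j$ and pass $j$ together. To do so, we draw many alternative versions of the segment, with their cells, that agree with the first $j-1$ passes. We record these versions and the state in which pass $j$ reaches the segment, which is the same for all of them.

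The record is much shorter than segment $j+1$, so most values there remain nearly uniform given the record. The alternative versions spread the next offset almost uniformly over that segment. After $J-1$ eliminations the record determines the list but says little about the correct values. Full proof in Appendix B. □

**Corollary 1 (Uniform keys).** *In the setting of Theorem 1, suppose that a random output $(X,\widehat y)$, possibly $\bot$, has law $\Lambda_{S,c}$ given $(S,c,v_{\le t-b})$. If each key has conditional probability at most $1/r$, then $\Pr(\widehat y=y_J(t,X))\le\delta$.*

## 5 Depth Is Tight: $T/(\lfloor d/k\rfloor+1)$ Verification Rounds

In this section and the next, fix $k,L\ge1$ and $\varepsilon\in(0,1)$. Take

$$
H=\lceil3(L+1)/\varepsilon\rceil,\qquad T_0=w^{11K^2},
$$

with $w$ as in (4). The target is $M_{k,H,w}$.

**Theorem 2 (Depth–Overlap Law).** *Let $0\le d<kL$, $t\ge n$, and $u=Y_{1:t}\sim P$. Every drafter $Q$ of depth $d$ and width $w$ satisfies*

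$$
\mathbb E\ \mathrm{ov}\big(P_{\le m}(\cdot\mid u),Q_{\le m}(\cdot\mid u)\big)\le\delta\qquad\text{for }d/k<m\le L .
$$

*Consequently $\mathbb E\,\Omega_L\le\lfloor d/k\rfloor+1/w$. Some drafter of depth $d$ and width $w$ has $\sigma_L\ge\lfloor d/k\rfloor$ at every prefix.*

*Proof sketch.* The key in the last token is independent of the cache. By (6), a correct $m$-th draft token contains the value reached from that key after $km>d$ lookups, so Corollary 1 applies. Full proof in Appendix C. □

Rounds need not start at typical prefixes, since the verifier decides where they end. The next lemma handles this using exactness alone. It holds for every target.

**Lemma 2 (From overlap to rounds).** *Let $1\le m\le L$. Suppose that each of $B$ drafters has expected $m$-token overlap at most $\eta$ with the target, at $Y_{1:t}\sim P$, for every $t\ge t_0$. Then every exact round-based decoder using these drafters satisfies*

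$$
\mathbb E[N]\ge\frac{(1-LB\eta)\,T-t_0-L}{m}.
$$

**Theorem 3 (Optimal Round Count).** *Let $0\le d<kL$ and $T\ge T_0$. Every exact round-based decoder using at most $w$ drafters of depth $d$ and width $w$ satisfies*

$$
\mathbb E[N]\ge\frac{(1-\varepsilon)\,T}{\lfloor d/k\rfloor+1}.
$$

*TokenVerify with one such drafter achieves $N\le\lceil T/(\lfloor d/k\rfloor+1)\rceil$.*

For $d<k$, the theorem gives at least $(1-\varepsilon)T$ rounds. For larger $d$, a round costs $d+k$ passes and yields about $\lfloor d/k\rfloor+1$ tokens, so the extra drafting cancels the rounds it saves.

## 6 No Speedup: $(1-\varepsilon)kT$ Passes at Lookahead $L$

Theorem 3 leaves room for gains from overlapping drafting with verification, or from carrying unfinished work between rounds. Our main theorem covers these strategies as well.

**Theorem 4 (No Speculative Speedup).** *Let $T\ge T_0$. Every decoder of width $w$ that is exact with lookahead $L$ for $M_{k,H,w}$ satisfies*

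$$
\mathbb E[R]\ge(1-\varepsilon)\,kT .
$$

*Ordinary decoding achieves $R=kT$.*

*Proof sketch.* Stop the decoder when it emits $Y_{t-L-1}$. By (3), its cache is causal and the key $x^{(t)}$ is still uniform. By the time it emits $Y_{t+H}$, it has produced that key and the end of its chain. Corollary 1 shows that this takes $kH$ further passes, except with probability $\delta$. We sum over disjoint windows of $H+L+1$ tokens. Full proof in Appendix D. □

**Remark 1 (Verification remains cheap).** The target's hidden dimension is logarithmic in $w$. For large $w$, the decoder can therefore verify many length-$L$ drafts in $k$ passes, and free perfect drafts would give an $L$-fold speedup. The obstruction is the cost of producing the drafts.

## 7 Binary Alphabet, Logarithmic Gain

Fix $d\ge0$, put $K=d+1$, and let $w$ satisfy (4). The target $M^{\mathrm{bin}}_{d,w}$ writes the tokens of $M_{1,K,w^2}$ one bit at a time. Its prompt is the all-zero start token.

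**Theorem 5 (Blind Enumeration Is Optimal up to Constants).** *The target $M^{\mathrm{bin}}_{d,w}$ is a two-layer Transformer over $\{0,1\}$ with hidden dimension $O(K^3\log w)$ and description length $\mathrm{poly}(K,\log w)$. Let $L\le w$ and $T\ge w^{22K^2}$. Every exact round-based decoder using at most $w$ drafters of depth $d$ and width $w$ satisfies*

$$
\mathbb E[N]\ge\frac{T}{480\,(d+1)^4\log w}.
$$

*If $L\ge\log w$, then $w$ constant drafts achieve $N\le\lceil T/(1+\log w)\rceil$.*

*Proof sketch.* Any $O(K^4\log w)$ consecutive bits contain a fresh key and the end of its chain. Theorem 1 bounds the overlap at that length, and Lemma 2 bounds the rounds. Full proof in Appendix E. □

Fix $d$ and take $w\ge L$ polynomial in $L$. The constant-readout target of Dai [2026, Thm. 7] needs $O(T/L)$ rounds given its constant draft. For long outputs, Theorem 5 thus gives an $\Omega(L/\log L)$ separation between two binary Transformers of $\mathrm{polylog}(L)$ description length. The separation holds under every family of at most $w$ drafters of depth $d$ and width $w$ that includes this constant draft.

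## 8 Discussion

**Relation to limits on verification.** Yin et al. [2024], Sun et al. [2025], and Dai [2026] optimize or bound verification for given proposals. Pankratov and Alistarh [2025] prove a logarithmic ceiling for deterministic draft trees when next-token laws are i.i.d. across prefixes. Pan [2026] obtains logarithmic rates in terms of a given drafter's cross-entropy, with converses for targets that draw a fresh law at each prefix. Anari et al. [2024] study the rounds needed to sample from an unknown distribution through an oracle. Our drafters know the target completely and may sample their drafts. Theorem 5 derives a logarithmic ceiling from their computational limits.

**Relation to limits on drafting.** Qiang et al. [2026] quantify the rejection forced on a block drafter that sees few of its own earlier tokens. That floor vanishes for autoregressive drafters, which Theorem 2 covers. Jones et al. [2026] attack given speculative systems so as to lower their acceptance. Our targets are fixed before the drafter is chosen. Layer skipping [Elhoushi et al., 2024], lookahead decoding [Fu et al., 2024], and overlapped drafting [Kumar et al., 2026] motivate the generality of Definition 2.

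**Comparison with depth lower bounds.** The closest technical work is Chen et al. [2024]. They show that an $\ell$-layer decoder-only Transformer of width at most $m^{2^{-4\ell}}$ cannot solve $\ell$-sequential function composition on prompts of length $m$. Ye et al. [2026] extend their method to hybrid attention. We take three ideas from Chen et al.: larger tables come earlier, each lookup has its own key, and the induction fixes several inputs for the smaller tables together with their transcripts.

Their theorem does not itself bound acceptance. It concerns worst-case computation of one answer, with the context processed by the same few layers. Decoding calls for a bound on overlap that holds at every late position of the model's own text, with a cache of unlimited depth and keys chosen by the decoder. We use conditional resampling to obtain this bound, and staggered lanes to make it apply at each position.

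**Other sources of ideas.** Segments of geometrically growing age come from the chronogram method [Fredman and Saks, 1989]. Brody and Larsen [2012] prove polynomial bounds for non-adaptive dynamic data structures, which are analogous to our one-pass case. Our induction is a form of round and pass elimination for pointer chasing [Nisan and Wigderson, 1993, Miltersen et al., 1998, Guha and McGregor, 2008]. Viola [2012] emphasizes that sampling an input–output pair can be easier than computing the output.

**Limitations.** The targets are artificial, and $T_0$ is far beyond practical context lengths. The results make no claim about trained language models. Passes model sequential attention depth, and they do not account for costs such as loading weights. We require exact sampling and an append-only cache read from left to right.

The target in Theorem 4 depends on $w$ and $L$. Some dependence on $w$ is unavoidable, since a wide enough decoder can enumerate all continuations. Our construction also needs the lookahead bound: a wide decoder with lookahead much larger than $H$ can run many chains concurrently. We have not determined whether some target resists all decoders of a given large width when lookahead is unrestricted. The dependence on $d$ in Theorem 5 is not optimized.

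## A Proofs for Section 3: the target

**Lemma 3 (Exact lookup).** *Suppose that positions $0,\dots,t$ hold bit strings in designated coordinates. Suppose also that an integer $p\le t$ is an affine function of the residual stream at position $t$. Then one softmax head and a ReLU block write the string held at position $\max\{p,0\}$ exactly into unused coordinates at position $t$.*

*Proof.* We use the standard quadratic score. Give position $i$ the score $4(2pi-i^2)=4p^2-4(i-p)^2$, which is the inner product of the query $(8p,-4)$ with the key $(i,i^2)$. It is maximal at $i^*=\max\{p,0\}$.

For every $i\ge0$ we have $(i-p)^2-(i^*-p)^2\ge(i-i^*)^2$. The attention weight outside $i^*$ is therefore at most $2\sum_{m\ge1}e^{-4m^2}<1/16$. Each coordinate $z$ of the head's output is thus within $1/16$ of the desired bit. The map

$$
z\mapsto\mathrm{ReLU}(2z-\tfrac12)-\mathrm{ReLU}(2z-\tfrac32) \tag{7}
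$$

equals $0$ for $z\le1/4$ and $1$ for $z\ge3/4$, so it returns that bit. □

*Proof of Proposition 1.* Consider position $t$. In layer $\ell\in\{1,\dots,k\}$, head $h\in\{1,\dots,H\}$ performs lookup $j=k(h-1)+\ell$ for the record in lane $h-1$. By (5), the position $p=t-h+1-o_j$ is affine in $t$, the key bits, and the bits of $y_1,\dots,y_{j-1}$. These values are either in the token or were written by earlier layers. Lemma 3 fetches $v_{\max\{p,0\}}=v_p$. Input coordinates are never overwritten.

There are $K$ lookups, each using $2\log r$ new coordinates. Since $K\log r\le D$, the hidden dimension is $O(D)$. All weights are half-integers of magnitude $O(n)$, which gives the description length.

After layer $k$, the residual stream holds the bits $\gamma_i$ of lanes $1,\dots,H$ of the next token. Give a candidate token $z$ the logit $\sum_i(2z_i-1)(2\gamma_i-1)$, summed over these bits. The maximizers are the tokens with the correct lanes $1,\dots,H$ and any value and key. The truncated readout therefore has the required law. It amounts to copying the lane bits and filling the others with fair coins.

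For $T\ge n$, all scores are integers of magnitude $O(T^2)$. With $O(\log T)$ bits, each attention output can be computed to within $1/16$, which leaves the result of (7) unchanged.

Ordinary decoding stores $v_i$ in cell $i$. Its state holds the last token, at most $K$ fetched values, and a layer counter. This fits in $w$ bits because $D\le0.4w$. Each pass performs one lookup for every lane, so each token takes $k$ passes. The fresh value and key are drawn at emission, which gives (3) with $L=0$. □

## B Proofs for Section 4: one pass, one lookup

*Proof of Lemma 1.* Put $\theta=w^{-2}$ and $\rho=rw^4$. We write $U$ for the uniform law on the set at hand.

**Step 1: segments.** Define tables $V_j:I_j\to[r]$ by $V_j(o)=v_{t-o}$. All positions involved are positive, since $t\ge2Z_K$.

Set $Z_0=0$. For $j<K$, let $C_j$ consist of the cells $c_i$ with $3Z_{j-1}\le t-i<3Z_j$. Let $C_K$ consist of all remaining cells. Write $G_j=(V_j,C_j)$.

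An *instance* is a tuple $(S,G_1,\dots,G_K)$. It determines the run of the procedure and every chain with base $t$. A pass reads $C_K,C_{K-1},\dots,C_1$ in this order. We use two facts.

- **(a)** For $j<K$, the pair $G_j$ has at most $Z_j\log r+3Z_jw\le4wZ_j$ bits.
- **(b)** The table $V_j$ is uniform and independent of $G_{>j}$.

To see (b) for $j<K$, note that $G_{>j}$ depends only on tokens and cells at positions at most $t-3Z_j$. Each entry of $V_j$ is some $v_s$ with $s>t-2Z_j$, and then $s-b\ge t-3Z_j$. By Definition 6, this entry is uniform given $G_{>j}$ and all earlier values. For $j=K$, fact (b) only asserts uniformity, which holds under $P$.

**Step 2: the record.** We extend the probability space and construct strings $\Pi_0=S,\Pi_1,\dots,\Pi_{J-1}$. For $j\ge1$, the string $\Pi_j$ extends $\Pi_{j-1}$ and contains $\rho$ copies $G_j^a=(V_j^a,C_j^a)$, $a\in[\rho]$. For $\alpha\in[\rho]^j$, define the instance

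$$
\mathcal G^\alpha=(S,\,G_1^{\alpha_1},\dots,G_j^{\alpha_j},\,G_{j+1},\dots,G_K).
$$

We maintain two properties for every $\alpha\in[\rho]^j$.

- **(i)** The instance $\mathcal G^\alpha$ has the law of the original instance.
- **(ii)** The results of the first $j$ passes on $\mathcal G^\alpha$ almost surely equal $\tau_j(\Pi_j,\alpha)$, for a fixed function $\tau_j$.

Both hold for $j=0$. Suppose that they hold for $j-1$. Conditionally on $(\Pi_{j-1},G_{>j})$, draw the copies $G_j^a$ independently from the conditional law of $G_j$ given $(\Pi_{j-1},G_{>j})$. Then, for each $a$,

$$
(\Pi_{j-1},G_j^a,G_{>j})\ \text{ has the same law as }\ (\Pi_{j-1},G_j,G_{>j}). \tag{8}
$$

For $\beta\in[\rho]^{j-1}$, the register $S$ and the results $\tau_{j-1}(\Pi_{j-1},\beta)$ specify a $j$-th pass. Let $m_j(\beta)\in\{0,1\}^{rw}$ be the state of that pass after it reads $C_K,\dots,C_{j+1}$. Define

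$$
\Pi_j=\big(\Pi_{j-1},\ (G_j^a)_{a\in[\rho]},\ (m_j(\beta))_{\beta\in[\rho]^{j-1}}\big).
$$

Let $\alpha=(\beta,a)$. The instances $\mathcal G^\alpha$ and $\mathcal G^\beta$ are obtained by applying one function to the two triples in (8). Hence $(\Pi_{j-1},\mathcal G^\alpha)$ and $(\Pi_{j-1},\mathcal G^\beta)$ have the same law. This proves (i).

It also shows that the first $j-1$ results on $\mathcal G^\alpha$ almost surely equal $\tau_{j-1}(\Pi_{j-1},\beta)$. So pass $j$ on $\mathcal G^\alpha$ reaches segment $j$ in state $m_j(\beta)$. It then reads $C_j^a,C_{j-1}^{\beta_{j-1}},\dots,C_1^{\beta_1}$, all of which are in $\Pi_j$. This proves (ii).

**Step 3: the record is short.** We have $\rho\le rb$, so $\rho^{j-1}\le Z_j$. By (a), the number of bits added at stage $j$ is at most

$$
\rho\cdot4wZ_j+\rho^{j-1}rw\;\le\;5w^5rZ_j\;=\;5w^{-5}Z_{j+1}.
$$

The $Z_j$ at least double at each step, and $S$ has $w\le w^{-5}Z_1$ bits. Hence, for $1\le j\le J$, the length of $\Pi_{j-1}$ is at most $11w^{-5}Z_j\le\theta^2Z_j$.

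For $o\in I_j$, let $\mu_{j,o}$ be the conditional law of $V_j(o)$ given $(\Pi_{j-1},G_{>j})$. By (b), the entries of $V_j$ are independent of each other and of $G_{>j}$. Writing $\mathrm I$ for mutual information in bits, we get

$$
\sum_{o\in I_j}\mathrm I\big(V_j(o);\Pi_{j-1},G_{>j}\big)\le \mathrm I\big(V_j;\Pi_{j-1},G_{>j}\big)=\mathrm I\big(V_j;\Pi_{j-1}\mid G_{>j}\big)\le\theta^2Z_j .
$$

Each term on the left equals $\mathbb E\,D_{\mathrm{KL}}(\mu_{j,o}\|U)$. Pinsker's and Jensen's inequalities give

$$
\frac1{Z_j}\sum_{o\in I_j}\mathbb E\,\mathrm{TV}(\mu_{j,o},U)\le\theta. \tag{9}
$$

**Step 4: the offsets spread out.** For $\alpha\in[\rho]^{j-1}$ and a key $x$, let $o_j^\alpha(x)$ be the $j$-th offset in the instance $\mathcal G^\alpha$. It depends only on $x_{1:j}$ and on the copied tables, so $\Pi_{j-1}$ determines it. Let $\nu_j$ be its distribution for uniform $(\alpha,x)$, with $\Pi_{j-1}$ held fixed. Then $\nu_1=U$.

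For $j<J$, let $\widehat\mu_{j,o}$ be the empirical law of the $\rho$ values $V_j^a(o)$. Identify $I_{j+1}$ with $I_j\times[r]\times[b]$ through (5). The coordinates $\alpha_j$ and $x_{j+1}$ are independent of the preceding ones, so

$$
\nu_{j+1}(o,y,\xi)=\nu_j(o)\,\widehat\mu_{j,o}(y)/b .
$$

Replacing first $\nu_j$ and then each $\widehat\mu_{j,o}$ by the uniform law gives

$$
\mathrm{TV}(\nu_{j+1},U)\le\mathrm{TV}(\nu_j,U)+\frac1{Z_j}\sum_{o\in I_j}\mathrm{TV}(\widehat\mu_{j,o},U).
$$

Given $(\Pi_{j-1},G_{>j})$, the values $V_j^a(o)$ are independent samples from $\mu_{j,o}$. By Cauchy–Schwarz,

$$
\mathbb E\,\mathrm{TV}(\widehat\mu_{j,o},\mu_{j,o})\le\tfrac12\,\mathbb E\sum_{y}\sqrt{\mu_{j,o}(y)/\rho}\le\tfrac12\sqrt{r/\rho}=\theta/2 .
$$

Together with (9), this yields

$$
\mathbb E\,\mathrm{TV}(\nu_J,U)\le\tfrac32(J-1)\theta. \tag{10}
$$

**Step 5: the list.** By (i), the expected fraction of listed keys is the same on every $\mathcal G^\alpha$, $\alpha\in[\rho]^{J-1}$, as on the original instance. We may therefore average over $\alpha$.

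By (ii), the list produced on $\mathcal G^\alpha$ is almost surely a function of $(\Pi_{J-1},\alpha)$. Let $A^\alpha(x)$ be the set of values that it pairs with $x$. The average of $|A^\alpha(x)|$ over the $r$ keys is at most 1.

The correct value for $x$ is $V_J(o)$ with $o=o_J^\alpha(x)$. Given $(\Pi_{J-1},G_{>J})$, it lies in $A^\alpha(x)$ with probability at most $|A^\alpha(x)|/r+\mathrm{TV}(\mu_{J,o},U)$. Average over $(\alpha,x)$ and apply (9) and (10). The expected fraction is at most

$$
\frac1r+\mathbb E\sum_{o\in I_J}\nu_J(o)\,\mathrm{TV}(\mu_{J,o},U)\;\le\;\frac1r+\theta+\mathbb E\,\mathrm{TV}(\nu_J,U)\;\le\;2J\theta .
$$

The first inequality uses that total variation takes values in $[0,1]$. □

*Proof of Theorem 1.* Run $r$ copies of the procedure with independent coins, padding each to $J-1$ passes. Their $j$-th passes together form one pass of width $rw$. For each choice of the coins, their outputs form a list as in Lemma 1.

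Put $q(x)=\Lambda_{S,c}(x,y_J(t,x))$. Given the instance, the correct pair for $x$ is listed with probability

$$
1-(1-q(x))^r\ge1-e^{-rq(x)}\ge\tfrac12\min\{1,rq(x)\}.
$$

Averaging Lemma 1 over the coins gives $\mathbb E\sum_x\min\{1/r,q(x)\}\le4J/w^2\le\delta$. The sum equals $\mathrm{ov}(\Lambda_{S,c},\Gamma_{t,J})$. □

*Proof of Corollary 1.* The conditional probability of a correct output is $\sum_xq(x)$. By hypothesis $q(x)\le1/r$ for every $x$, so this sum equals the overlap in Theorem 1. □

## C Proofs for Section 5: overlap and rounds

We first record three estimates, which Appendix D also uses. Since $L<H\le K$ and $1/H\le\varepsilon/3$, condition (4) gives, for $T\ge T_0$,

$$
L\delta\le\frac1w,\qquad Lw\delta\le\frac{4K^2}{w}\le\frac\varepsilon3,\qquad\frac{n+H}{T}\le\frac3w\le\frac\varepsilon3. \tag{11}
$$

*Proof of Theorem 2.* Fix $m$ with $d/k<m\le L$ and put $J=km$. Then $d<J\le K$. The drafter's cache $c_{1:t-1}$ is causal, because $c_i$ is a function of $Y_{1:i}$. Let $S$ be the token $Y_t$ with its key $x^{(t)}$ removed.

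Consider the following $d$-pass procedure. It draws a uniform key $X$, inserts it into $S$, and runs the drafter. It outputs $X$ and the last value in lane $m$ of the $m$-th draft token.

The true key $x^{(t)}$ is uniform and independent of $(S,c,v_{\le t-b})$. The actual draft at $u$ therefore realizes this procedure with $X=x^{(t)}$. By Corollary 1, the drafted value equals $y_J(t,x^{(t)})$ with probability at most $\delta$.

By (6), every string in the support of $P_{\le m}(\cdot\mid u)$ has that value in that place. The overlap is at most the $Q$-mass of this support, so its expectation is at most $\delta$. Bounding each of the first $\lfloor d/k\rfloor$ overlaps by 1 and using (11) gives $\mathbb E\,\Omega_L\le\lfloor d/k\rfloor+1/w$.

For the matching drafter, store $v_i$ in cell $i$. Simulate the target for $\lfloor d/k\rfloor$ steps at $k$ passes each, and pad the draft with zeros. All offsets are at least $b>L$, so each lookup concerns a cached or nonpositive position. The first $\lfloor d/k\rfloor$ conditionals equal those of the target, and TokenVerify accepts these tokens with probability 1. □

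*Proof of Lemma 2.* Call a round *long* if it starts at a length $t$ with $t_0\le t\le T-m$ and accepts at least $m$ draft tokens. Fix such a $t$, a prefix $u\in\Sigma^t$, and a string $z\in\Sigma^m$. Consider the event that a round starts at $u$ and its accepted draft tokens begin with $z$.

On this event the output begins with $uz$. By exactness, its probability is at most $P(u)P_{\le m}(z\mid u)$. The event also requires that a round starts at $u$, which has probability at most $P(u)$, and that some draft begins with $z$. Its probability is thus at most

$$
P(u)\min\Big\{P_{\le m}(z\mid u),\sum_{i=1}^BQ_{i,\le m}(z\mid u)\Big\}\le P(u)\sum_{i=1}^B\min\big\{P_{\le m}(z\mid u),Q_{i,\le m}(z\mid u)\big\}.
$$

Summing over $z$, $u$, and $t$ shows that the number $N_{\mathrm{long}}$ of long rounds has expectation at most $B\eta T$.

Rounds that start before length $t_0$ emit at most $t_0+L$ tokens in total. A later round that is not long contributes at most $m$ of the first $T$ tokens. A long round contributes at most $L+1\le m+L$. Hence

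$$
T\le t_0+L+mN+LN_{\mathrm{long}},
$$

and taking expectations proves the lemma. □

*Proof of Theorem 3.* Put $m=\lfloor d/k\rfloor+1$, which is at most $L$. By Theorem 2, Lemma 2 applies with $\eta=\delta$ and $t_0=n$. Since $B\le w$, the estimates (11) give the lower bound.

For the upper bound, use the matching drafter of Theorem 2. Each round accepts the first $m-1<L$ draft tokens and emits at least one more token, either by acceptance or from the residual. □

## D Proofs for Section 6: no speedup

*Proof of Theorem 4.* The upper bound is in Proposition 1. For the lower bound, fix $t$ with $n\le t\le T-H$ and put $t'=t-L-1$. Let $R_t$ be the number of passes made between the emissions of $Y_{t'}$ and $Y_{t+H}$. We claim that

$$
\Pr(R_t<K)\le\delta. \tag{12}
$$

Let $S$ and $c=c_{1:t'}$ be the state and the cache just after $Y_{t'}$ is emitted. By (3), the text has law $P$. The cells $c_i$ with $i\le s-b$ are $\mathcal F_{s-L-1}$-measurable, because $b\ge L+1$. So (3) also shows that the cache is causal. Moreover, $(S,c,v_{\le t-b})$ is $\mathcal F_{t'}$-measurable.

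Define a procedure that continues the decoder from state $S$ with fresh seeds. It remembers every cell appended during the continuation. To simulate a decoder pass, it makes one pass over $c$ and finishes the scan on the remembered cells.

If the decoder is about to start its $K$-th further pass before emitting $Y_{t+H}$, the procedure outputs $\bot$. Otherwise it outputs the key $x^{(t)}$ and the last value in lane $H$ of $Y_{t+H}$. This procedure has width $w$ and makes fewer than $K$ passes.

The seeds used after the emission of $Y_{t'}$ are independent of $\mathcal F_{t'}$. The actual continuation therefore realizes the law $\Lambda_{S,c}$ given $\mathcal F_{t'}$. By (3) with $s=t$, the key $x^{(t)}$ is uniform given $\mathcal F_{t'}$, so each key is output with conditional probability at most $1/r$. By (6), every output other than $\bot$ is almost surely correct. Corollary 1 with $J=K$ now gives (12).

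Apply (12) at $t=n+i(H+L+1)$ for all integers $i\ge0$ with $t\le T-H$. There are at least $(T-n-H)/(H+L+1)$ such values. Each window ends at the emission where the next begins, so the windows share no pass. Using $K=kH$, the choice of $H$, and (11),

$$
\mathbb E[R]\ge(1-\delta)\,kH\,\frac{T-n-H}{H+L+1}\ge(1-\varepsilon/3)^3\,kT\ge(1-\varepsilon)\,kT. \qquad\square
$$

## E Proofs for Section 7: the binary alphabet

*Proof of Theorem 5.* Here $b,r,n,D,\delta$ are the parameters of $M_{1,K,w^2}$, for which $H=K$. Condition (4) for $w$ implies it for $w^2$. We have

$$
D\le80K^3\log w\le w,\qquad n=2w^{20K^2},\qquad\delta=4K/w^4 .
$$

**Realization.** Place bit $e\in[D]$ of $Y_q$ at position $qD+e$, with the value bits first. Position $i$ predicts bit $e$ of $Y_{q+1}$, where $i+1=(q+1)D+e$. Its positional encoding supplies $q$ and a one-hot encoding of $e$, in addition to $(1,i,i^2)$.

The first layer uses $D$ heads and Lemma 3 to copy the bits of $Y_q$. The second layer uses $K\log r$ heads to perform one lookup for each lane. Bit $e'$ of $v_p$ is at position $pD+e'$, which is affine in the available coordinates. If $p<0$, Lemma 3 returns the zero bit at position 0, as required.

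It remains to select coordinate $e$. For $z\in[0,1]$ and $g\in\{0,1\}$, the expression

$$
\mathrm{ReLU}\big(2z-\tfrac12-2(1-g)\big)-\mathrm{ReLU}\big(2z-\tfrac32-2(1-g)\big)
$$

equals $g$ times (7). The second feed-forward block sums it over the bits of lanes $1,\dots,K$ of $Y_{q+1}$, with the one-hot phase as $g$. The sum $\gamma$ is the required bit when $e$ lies in these lanes, and it is 0 otherwise.

Give token 0 the logit 0, and give token 1 the logit $2\gamma-\mathbf 1\{e\text{ lies in lanes }1,\dots,K\}$. The readout then emits each bit of these lanes deterministically and each fresh bit uniformly. The hidden dimension is $O(D)$, and the weights have $O(\log(nD))$ bits each.

**Overlap.** Put $m=(K+2)D\le240K^4\log w$. If $L<m$, each round emits at most $m$ bits and the lower bound is immediate. Assume that $m\le L$.

Consider a generated prefix $u$ of fixed length at least $nD$. Choose $t$ so that the next bit belongs to $Y_{t-1}$. Then $t\ge n$, and the next $m$ bits include all of $Y_t,\dots,Y_{t+K}$.

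Group the drafter's cells according to the token $Y_i$ that contains their position. Each group has at most $Dw\le w^2$ bits and is a function of $Y_{1:i}$. After padding, the groups form a causal cache for $M_{1,K,w^2}$. The drafter is a procedure on this cache with $d<K$ passes and width at most $w^2$, whose register is the last bit of $u$.

Map an $m$-bit continuation to the pair formed by the key of $Y_t$ and the last value in lane $K$ of $Y_{t+K}$. By (6), this map sends $P_{\le m}(\cdot\mid u)$ to $\Gamma_{t,K}$. It sends $Q_{\le m}(\cdot\mid u)$ to the output law of a $d$-pass procedure. Overlap cannot decrease under the map, so Theorem 1 gives

$$
\mathbb E\,\mathrm{ov}\big(P_{\le m}(\cdot\mid u),Q_{\le m}(\cdot\mid u)\big)\le\delta .
$$

**Rounds.** Apply Lemma 2 with $\eta=\delta$ and $t_0=nD$. Since $L,B\le w$, we have $LB\delta\le4K/w^2\le1/4$. Since $T\ge w^{22K^2}$, we have $nD+L\le3w^{20K^2+1}\le T/4$. Therefore

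$$
\mathbb E[N]\ge\frac{T}{2m}\ge\frac{T}{480K^4\log w}.
$$

For the upper bound, use $w$ constant drafts whose first $\log w$ bits enumerate $\{0,1\}^{\log w}$. In each round, sample $1+\log w$ bits from the target conditionals along these drafts. The first $\log w$ bits are a prefix of one draft, and the last bit is the extra token. □
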